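# A Short Proof of the Bush Criterion for Minimum Intervention Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Which experiments are needed to determine all causal effects in a known causal graph? Kandasamy, Bhattacharyya, and Honavar answered this question with a graphical criterion: the local distribution of a *bush* is identifiable from a set of interventions exactly when that set contains an *informative* intervention. We give a short, self-contained proof of their theorem. For the hard direction we write down one positive model, over any prescribed alphabets, in which every uninformative intervention yields the uniform distribution while the target distribution is not uniform. The verification consists of expanding one product.

## Introduction

Experiments are expensive, so it matters which causal effects can be deduced from experiments already performed. In the framework of Pearl (2009), a causal graph records direct causes by directed edges and hidden common causes by bi-directed edges. An effect is *identifiable* from given data if all models on the graph that agree on the data also agree on the effect. Identifiability is proved by giving a formula. It is refuted by giving two models, and this is usually the harder task.

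### Related Work

Identification from observations rests on the C-component factorization (Tian and Pearl 2002) and was settled by Shpitser and Pearl (2006) and Huang and Valtorta (2006). The counterexamples of Shpitser and Pearl use parities of hidden bits placed on bi-directed edges. Acharya et al. (2018) prove lower bounds on the number of interventions, for particular graphs, using non-positive models that differ at one assignment of the parents of a C-component. We borrow both ideas.

Kandasamy, Bhattacharyya, and Honavar (2019), henceforth KBH, introduced minimum intervention covers. Their algorithm rests on the bush criterion, their Theorem 4. They derive its soundness from the hedge criterion of Shpitser and Pearl and defer its completeness to a supplement. We did not have access to the supplement and so cannot compare with it line by line. The notation of their paper indicates a bit-parity construction.

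Lee, Correa, and Bareinboim (2019) treat general queries and arbitrary families of experiments. Their models are assembled from structures called thickets and hedgelets, and were made positive in a 2022 erratum. Kivva et al. (2022) give a proof with positive models that passes to a spanning subgraph, separates cases, and finds a perturbation invisible to the data by linear algebra. The factor $1-2u$ used below is an explicit, local instance of their perturbation principle. Karvanen (2026) builds counterexamples by extending small ones through graph operations.

### Motivation

The general results just mentioned cover more queries than the bush criterion, but they supply each experiment at *all* values of its targets, and their completeness proofs choose alphabets to suit the construction. The bush criterion treats $do(X=0)$ and $do(X=1)$ as different experiments. A single pair of positive models must therefore defeat interventions with too many targets, too few targets, or the wrong values. We show that one calculation handles all three.

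### Contributions

1. A completeness proof for the bush criterion by a closed formula for all interventional distributions of one explicit model (Claim 1). It needs no spanning tree, graph reduction, induction, or linear algebra.
2. A direct soundness proof by the telescoping product of Tian and Pearl, so that neither direction invokes an identification theorem.
3. Short derivations of the consequences drawn by KBH: the reduction to vertex coloring and the completeness of do-calculus.

## Preliminaries

### Probabilistic Causal Models and Causal Graphs

A causal graph $G$ is a directed acyclic graph on observable variables $\mathbf V=\{V_1,\dots,V_n\}$, listed in topological order, together with bi-directed edges. Each $X\in\mathbf V$ has a finite alphabet $\Sigma_X$ with at least two symbols.

A *model* on $G$ has independent unobservable variables $U_e$, one for each bi-directed edge $e$. For each $X$ it specifies the conditional probability $p_X(\mathbf v,\mathbf u)$ that $X=v_X$ given its parents. This may depend only on $v_X$, on the values of the observable parents of $X$, and on the $u_e$ with $e$ incident to $X$. Equivalently, $X$ is a function of its parents and private noise.

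### Notation

Bold capitals denote sets of variables and bold lowercase letters denote assignments. Assignments are *consistent* if they agree wherever both are defined. Once $\mathbf v$ is fixed, $\mathbf d$ denotes its restriction to $\mathbf D$. We write $\mathsf{Pa}(\mathbf D)$ for the observable parents of $\mathbf D$ outside $\mathbf D$, and $\mathbf D^i=\mathbf D\cap\{V_1,\dots,V_i\}$. The indicator of a condition is $\mathbb 1[\cdot]$.

### Interventions and Identifiability

For $\mathbf D\subseteq\mathbf V$ let
$$Q_{\mathbf D}(\mathbf v)=\mathbb E\prod_{X\in\mathbf D}p_X(\mathbf v,\mathbf U).$$
The intervention $do(\mathbf s)$ fixes $\mathbf S\subseteq\mathbf V$ to $\mathbf s$. Its *joint interventional distribution* is
$$\Pr[\mathbf v\setminus\mathbf s\mid do(\mathbf s)]=Q_{\mathbf V\setminus\mathbf S}(\mathbf v)\qquad(\mathbf v\text{ consistent with }\mathbf s).\tag{1}$$
As in KBH, models are *positive*: $Q_{\mathbf V}>0$ everywhere. Hence $Q_{\mathbf D}\ge Q_{\mathbf V}>0$ for every $\mathbf D$.

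**Definition 1 (Identifiability).** A *joint information set* $\mathsf{IS}$ is a set of interventions, each supplying its joint interventional distribution. A quantity is *identifiable from* $\mathsf{IS}$ if it is equal in any two models on $G$ that agree on these distributions.

### C-Component Factorization

**Definition 2 (C-component).** A non-empty set $\mathbf D\subseteq\mathbf V$ is a *C-component* if it is connected by the bi-directed edges with both ends in $\mathbf D$.

**Lemma 1** (Tian and Pearl 2002)**.**

(a) *If $\mathbf D,\mathbf D'$ are disjoint and no bi-directed edge joins them, then $Q_{\mathbf D\cup\mathbf D'}=Q_{\mathbf D}Q_{\mathbf D'}$.*

(b) *If $\mathbf D\subseteq\mathbf W$ and $\mathbf W\cap\mathsf{Pa}(\mathbf D)=\emptyset$, then $\sum_{\mathbf w\setminus\mathbf d}Q_{\mathbf W}=Q_{\mathbf D}$.*

*Proof.* (a) The two products depend on disjoint sets of independent variables. (b) Sum out $\mathbf W\setminus\mathbf D$ in reverse topological order. At its turn, each variable occurs only in its own factor, which sums to 1. □

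## The Bush Criterion

**Overview:** We recall bushes and informative interventions, state the criterion, and prove soundness. We then define a model $M_\varepsilon$ and compute all its interventional distributions, from which completeness can be read off.

**Definition 3 (Bush).** Let $\mathbf B$ be a C-component, and let $\mathbf A$ be the set of vertices outside $\mathbf B$ joined to $\mathbf B$ by a bi-directed edge. Then $\mathbf A,\mathbf B$ form a *bush* if $\mathbf A\subseteq\mathsf{Pa}(\mathbf B)$.

This restates Definition 9 of KBH. Their conditions (i) and (ii) say that $\mathbf B$ is a C-component whose outside bi-directed neighbors are all parents of $\mathbf B$. Their conditions (iii) and (iv) say that $\mathbf A$ is the set of those neighbors.

**Definition 4 (Informative Intervention Set).** For a bush $\mathbf A,\mathbf B$ and an assignment $\mathbf z$ of $\mathsf{Pa}(\mathbf B)$, the set $\mathtt{IIS}(\mathbf B,\mathbf z)$ consists of the interventions $do(\mathbf s)$ such that
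$$\mathbf A\subseteq\mathbf S,\qquad \mathbf S\cap\mathbf B=\emptyset,\qquad \mathbf s\text{ is consistent with }\mathbf z.$$

**Example 1.** Take two binary variables with edges $A\to Y$ and $A\leftrightarrow Y$. Then $\{A\},\{Y\}$ is a bush. For $\mathbf z=0$, its only informative intervention is $do(A=0)$.

**Theorem 2** (KBH, Theorem 4)**.** *Let $\mathbf A,\mathbf B$ be a bush of $G$, let $\mathbf z$ be an assignment of $\mathsf{Pa}(\mathbf B)$, and let $\mathsf{IS}$ be a joint information set. Then $\Pr[\mathbf B\mid do(\mathbf z)]$ is identifiable from $\mathsf{IS}$ if and only if $\mathsf{IS}\cap\mathtt{IIS}(\mathbf B,\mathbf z)\neq\emptyset$.*

By Lemma 1(b) with $\mathbf W=\mathbf V\setminus\mathsf{Pa}(\mathbf B)$, the target is
$$\Pr[\mathbf b\mid do(\mathbf z)]=Q_{\mathbf B}(\mathbf v)\qquad(\mathbf v\text{ consistent with }\mathbf b\text{ and }\mathbf z).\tag{2}$$

*Soundness proof, Theorem 2.* Let $do(\mathbf s)\in\mathsf{IS}\cap\mathtt{IIS}(\mathbf B,\mathbf z)$. Given $\mathbf b$, Definition 4 lets us choose $\mathbf v$ consistent with $\mathbf s$, $\mathbf z$ and $\mathbf b$. Put $\mathbf R=\mathbf V\setminus(\mathbf S\cup\mathbf B)$. Since $\mathbf A\subseteq\mathbf S$, no bi-directed edge joins $\mathbf B$ to $\mathbf R$. Lemma 1(b) followed by Lemma 1(a) gives
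$$m_i:=\Pr[\mathbf b^i,\mathbf r^i\mid do(\mathbf s)]=Q_{\mathbf B^i}(\mathbf v)\,Q_{\mathbf R^i}(\mathbf v)>0\qquad(0\le i\le n).$$
If $V_i\in\mathbf B$, then $\mathbf R^i=\mathbf R^{i-1}$. Therefore
$$\prod_{V_i\in\mathbf B}\frac{m_i}{m_{i-1}}=\prod_{V_i\in\mathbf B}\frac{Q_{\mathbf B^i}(\mathbf v)}{Q_{\mathbf B^{i-1}}(\mathbf v)}=Q_{\mathbf B}(\mathbf v)=\Pr[\mathbf b\mid do(\mathbf z)],$$
and the left side is determined by $\mathsf{IS}$. □

For completeness, rename symbols so that every alphabet contains $0$ and $1$ and $\mathbf z=\mathbf 0$. Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ on all other symbols. Call a bi-directed edge *inner* if both its ends lie in $\mathbf B$. For each $A\in\mathbf A$, choose one bi-directed edge from $A$ to a vertex $t(A)\in\mathbf B$, and write $U_A$ for its unobservable variable. The chosen edges are distinct and none is inner.

**Definition 5 (The model $M_\varepsilon$).** Let $0\le\varepsilon\le3^{-n}$. Every $U_e$ is uniform on $\{-1,+1\}$, and
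$$p_X=\frac{1+\chi(v_X)\,h_X}{|\Sigma_X|}.$$
Here $h_X=0$ for $X\notin\mathbf A\cup\mathbf B$, $\;h_A=u_A/2$ for $A\in\mathbf A$, and for $Y\in\mathbf B$,
$$h_Y=\varepsilon\;\mathbb 1[\text{all observable parents of }Y\text{ outside }\mathbf B\text{ are }0]\prod_{\text{inner }e\ni Y}u_e\prod_{A:\,t(A)=Y}(1-2u_A).$$

Each $h_X$ depends only on parents of $X$. Also $|h_X|\le1/2$, because $|1-2u_A|\le3$ and $|\mathbf A|<n$. Since $\chi$ sums to zero on each alphabet, $M_\varepsilon$ is a positive model on $G$.

**Example 2.** In Example 1 take $\varepsilon=1/9$. If $A=1$, then $Y$ is a fair coin. If $A=0$, then $Y=0$ with probability $4/9$ when $U_A=1$ and $2/3$ when $U_A=-1$. *Observing* $A=0$ weights these cases by $3/4$ and $1/4$, giving $1/2$. *Setting* $A=0$ weights them equally, giving $5/9$.

**Claim 1.** *Let $N_{\mathbf S}=\prod_{X\notin\mathbf S}|\Sigma_X|$ and $\chi(\mathbf b)=\prod_{Y\in\mathbf B}\chi(v_Y)$. In $M_\varepsilon$, for every intervention $do(\mathbf s)$ and every $\mathbf v$ consistent with $\mathbf s$,*
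$$N_{\mathbf S}\Pr[\mathbf v\setminus\mathbf s\mid do(\mathbf s)]=1+\varepsilon^{|\mathbf B|}\chi(\mathbf b)\;\mathbb 1[\mathbf A\subseteq\mathbf S]\;\mathbb 1[\mathbf S\cap\mathbf B=\emptyset]\;\mathbb 1[\mathbf v=\mathbf 0\text{ on }\mathsf{Pa}(\mathbf B)].\tag{3}$$

*Proof.* Substitute the $p_X$ into (1) and expand the product over $\mathbf B\setminus\mathbf S$. The left side of (3) becomes $\sum_{\mathbf D\subseteq\mathbf B\setminus\mathbf S}T_{\mathbf D}$, where
$$T_{\mathbf D}=\mathbb E\Big[\prod_{A\in\mathbf A\setminus\mathbf S}\big(1+\chi(v_A)U_A/2\big)\prod_{Y\in\mathbf D}\chi(v_Y)h_Y\Big].$$
By independence, $T_\emptyset=1$.

If $\emptyset\ne\mathbf D\ne\mathbf B$, then some inner edge $e$ has exactly one end in $\mathbf D$, because $\mathbf B$ is connected. The integrand is $U_e$ times a function of the other signs, so $T_{\mathbf D}=0$.

The term $T_{\mathbf B}$ occurs only if $\mathbf S\cap\mathbf B=\emptyset$, and it vanishes unless $\mathbf v=\mathbf 0$ on $\mathsf{Pa}(\mathbf B)$. Suppose both conditions hold. Then $\chi(v_A)=1$ for all $A\in\mathbf A$, because $\mathbf A\subseteq\mathsf{Pa}(\mathbf B)$. Every inner sign appears squared, so
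$$T_{\mathbf B}=\varepsilon^{|\mathbf B|}\chi(\mathbf b)\prod_{A\in\mathbf A\cap\mathbf S}\mathbb E[1-2U_A]\prod_{A\in\mathbf A\setminus\mathbf S}\mathbb E\big[(1+U_A/2)(1-2U_A)\big].$$
Each factor of the first product is $1$. Each factor of the second is $1-\mathbb E[U_A^2]=0$, so the second product is $\mathbb 1[\mathbf A\subseteq\mathbf S]$. □

*Completeness proof, Theorem 2.* Suppose $\mathsf{IS}\cap\mathtt{IIS}(\mathbf B,\mathbf z)=\emptyset$, and let $\varepsilon=3^{-n}$. Each $do(\mathbf s)\in\mathsf{IS}$ violates a condition of Definition 4, so the corresponding indicator in (3) vanishes for every $\mathbf v$ consistent with $\mathbf s$. Hence $M_0$ and $M_\varepsilon$ agree on $\mathsf{IS}$. On the other hand, (1), (2) and (3) with $\mathbf S=\mathbf V\setminus\mathbf B$ and $\mathbf v=\mathbf 0$ show that in $M_\varepsilon$
$$\Pr[\mathbf B=\mathbf 0\mid do(\mathbf z)]=\frac{1+\varepsilon^{|\mathbf B|}}{N_{\mathbf V\setminus\mathbf B}},$$
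whereas in $M_0$ this probability is $1/N_{\mathbf V\setminus\mathbf B}$. □

## Minimum Intervention Cover

Theorem 2 is now proved. We add the consequences drawn by KBH, following their arguments for the first two.

A joint information set is an *intervention cover* if it identifies every joint interventional distribution, and $\mathsf{MIC}(G)$ denotes a smallest cover. Restricting to joint information sets loses nothing, since a marginal can be replaced by the joint distribution of the same intervention.

**Corollary 2.1.** *$\mathsf{IS}$ is an intervention cover if and only if it meets $\mathtt{IIS}(\mathbf B,\mathbf z)$ for every bush and every assignment $\mathbf z$.*

*Proof.* A cover identifies each $\Pr[\mathbf B\mid do(\mathbf z)]$, so Theorem 2 gives necessity.

Conversely, if $\mathsf{IS}$ meets all these sets, then by Theorem 2 and (2) it identifies $Q_{\mathbf B}$ for every bush. By Lemma 1(a), each $Q_{\mathbf V\setminus\mathbf S}$ is a product of factors $Q_{\mathbf D}$ with $\mathbf D$ a C-component. Given $\mathbf D$, let $\mathbf B$ be the maximal C-component within $\mathbf V\setminus\mathsf{Pa}(\mathbf D)$ that contains $\mathbf D$. Its outside bi-directed neighbors lie in $\mathsf{Pa}(\mathbf D)\subseteq\mathsf{Pa}(\mathbf B)$, so it defines a bush. Lemma 1(b) gives $Q_{\mathbf D}=\sum_{\mathbf b\setminus\mathbf d}Q_{\mathbf B}$. □

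### Reduction to Minimum Vertex Coloring

The graph $\widehat G$ has a vertex $(\mathbf A,\mathbf B,\mathbf z)$ for each bush and assignment. Write $\mathbf a$ for the restriction of $\mathbf z$ to $\mathbf A$. Two vertices $(\mathbf A,\mathbf B,\mathbf z)$ and $(\mathbf A',\mathbf B',\mathbf z')$ are adjacent if, in either order, $\mathbf A$ meets $\mathbf B'$ or $\mathbf a$ is inconsistent with $\mathbf z'$.

**Corollary 2.2.** *The size of $\mathsf{MIC}(G)$ is the chromatic number of $\widehat G$. A minimum coloring yields a minimum cover: for each color, intervene with the union of the assignments $\mathbf a$ of that color.*

*Proof.* If $do(\mathbf s)$ is informative for two vertices, then $\mathbf A\subseteq\mathbf S$ avoids $\mathbf B'$, and $\mathbf a$, being part of $\mathbf s$, is consistent with $\mathbf z'$. So the vertices served by one intervention form an independent set. Conversely, in an independent set the assignments $\mathbf a$ are pairwise consistent, and their union satisfies Definition 4 for every member. Now apply Corollary 2.1. □

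**Corollary 2.3.** *Every interventional distribution can be derived from any intervention cover by do-calculus and the rules of probability.*

The proof is in the Appendix.

## Summary and Discussion

The three conditions that define an informative intervention are the three indicators in (3). Connectivity of $\mathbf B$ hides the perturbation when a vertex of $\mathbf B$ is a target. The indicator in $h_Y$ hides it when a parent has the wrong value. The identity $\mathbb E[(1+U/2)(1-2U)]=0$ hides it when a vertex of $\mathbf A$ is merely observed. The two models do not depend on the information set, are positive, use binary confounders, and work over the given alphabets.

Every uninformative intervention returns the uniform distribution, whichever bush is chosen. An adversary argument in the manner of Acharya et al. (2018) therefore shows that adaptivity does not help on any graph. Answer each request of an adaptive experimenter with the uniform distribution. Until the requests meet every $\mathtt{IIS}(\mathbf B,\mathbf z)$, some pair $M_0,M_\varepsilon$ fits all the answers, so at least $|\mathsf{MIC}(G)|$ requests are needed.

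## Appendix: Proof of Corollary 2.3

By (1), $Q_{\mathbf D}(\mathbf v)=\Pr[\mathbf d\mid do(\mathbf v\setminus\mathbf d)]$. The formulas in the soundness proof and in Corollary 2.1 use only Lemma 1 and arithmetic, so it suffices to derive Lemma 1 in do-calculus. We use two rules of Pearl (1995), for disjoint sets $\mathbf X,\mathbf Y,\mathbf Z,\mathbf C$. An overline deletes incoming edges, including bi-directed ones, and an underline deletes outgoing edges.

- **Rule 2.** $\Pr[\mathbf y\mid do(\mathbf x,\mathbf z),\mathbf c]=\Pr[\mathbf y\mid do(\mathbf x),\mathbf z,\mathbf c]$ if $\mathbf X\cup\mathbf C$ d-separates $\mathbf Y$ from $\mathbf Z$ in $G_{\overline{\mathbf X}\,\underline{\mathbf Z}}$.
- **Rule 3, without conditioning.** $\Pr[\mathbf y\mid do(\mathbf x,\mathbf z)]=\Pr[\mathbf y\mid do(\mathbf x)]$ if $\mathbf X$ d-separates $\mathbf Y$ from $\mathbf Z$ in $G_{\overline{\mathbf X\cup\mathbf Z}}$.

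Part (b) is marginalization followed by Rule 3 with $\mathbf X=\mathbf V\setminus\mathbf W$, $\mathbf Y=\mathbf D$ and $\mathbf Z=\mathbf W\setminus\mathbf D$. The rule applies because the vertices of $\mathbf Z$ are isolated in $G_{\overline{\mathbf V\setminus\mathbf D}}$.

For part (a), let $\mathbf W=\mathbf D\cup\mathbf D'$ and $V_i\in\mathbf D$. Then
$$\frac{Q_{\mathbf W^i}}{Q_{\mathbf W^{i-1}}}=\Pr[v_i\mid do(\mathbf v\setminus\mathbf w^i),\mathbf w^{i-1}]=\Pr[v_i\mid do(\mathbf v\setminus\mathbf d^i),\mathbf d^{i-1}]=\frac{Q_{\mathbf D^i}}{Q_{\mathbf D^{i-1}}}.$$
The outer equalities follow from (b). The middle one is Rule 2 with $\mathbf X=\mathbf V\setminus\mathbf W^i$, $\mathbf Y=\{V_i\}$, $\mathbf Z=(\mathbf D')^i$ and $\mathbf C=\mathbf D^{i-1}$.

To check its hypothesis, consider a path from $V_i$ to $\mathbf Z$ in $G_{\overline{\mathbf X}\,\underline{\mathbf Z}}$. Any vertex of $\mathbf X$ on the path is a non-collider and blocks it. If there is none, the path first enters $\mathbf Z$ along a directed edge out of $\mathbf D^i$. The tail of that edge precedes its head, and hence precedes $V_i$. It is therefore a non-collider in $\mathbf C$ and blocks the path.

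The same argument applies to $V_i\in\mathbf D'$ with the roles exchanged. Multiplying over all $V_i\in\mathbf W$ gives $Q_{\mathbf W}=Q_{\mathbf D}Q_{\mathbf D'}$. □

## References

Acharya, J.; Bhattacharyya, A.; Daskalakis, C.; and Kandasamy, S. 2018. Learning and testing causal models with interventions. In *Advances in Neural Information Processing Systems 31*. arXiv:1805.09697.

Huang, Y., and Valtorta, M. 2006. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *Proceedings of the 21st National Conference on Artificial Intelligence*, 1149–1154.

Kandasamy, S.; Bhattacharyya, A.; and Honavar, V. G. 2019. Minimum intervention cover of a causal graph. In *Proceedings of the 33rd AAAI Conference on Artificial Intelligence*.

Karvanen, J. 2026. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242.

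Kivva, Y.; Mokhtarian, E.; Etesami, J.; and Kiyavash, N. 2022. Revisiting the general identifiability problem. In *Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence*, 1022–1030.

Lee, S.; Correa, J. D.; and Bareinboim, E. 2019. General identifiability with arbitrary surrogate experiments. In *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*, 389–398. Errata: Technical Report R-46e, 2022.

Pearl, J. 1995. Causal diagrams for empirical research. *Biometrika* 82(4):669–688.

Pearl, J. 2009. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition.

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of the 21st National Conference on Artificial Intelligence*, 1219–1226.

Tian, J., and Pearl, J. 2002. On the testable implications of causal models with hidden variables. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, 519–527.
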